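# The Price of Rare Transitions in Switching Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Switching Latent Bandit, a hidden Markov chain with unknown transition matrix selects at each step one of several known Bandit instances. The SL-EC algorithm of Russo, Metelli and Restelli has regret $\mathcal O(T^{2/3})$ against a myopic belief-based oracle. It assumes that every transition has probability at least $\epsilon$ and that the arms jointly identify the state. We ask what the first assumption is worth to a learner that must run in polynomial time. With the assumption, we give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(\sqrt T)$. Without it, we give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(T^{4/5})$ for every chain, ergodic or not. We then prove that the exponent $4/5$ is optimal under the standard Learning Parity with Noise assumption, even for rapidly mixing chains with positive entries. Since a computationally unbounded learner always achieves $\widetilde{\mathcal O}(\sqrt T)$, the price of rare transitions is entirely computational.

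## 1 Introduction

Many decision problems alternate between regimes that the agent cannot observe. Russo et al. (2024) study the case in which the rewards of each regime are known and the dynamics of the regimes must be learned. Their algorithm estimates the transition matrix from pairs of consecutive pulls, then acts greedily on the resulting belief. They prove regret of order $T^{2/3}$ and expect this order to be unimprovable.

Their two assumptions have different roles. Full column rank of the action observation matrix makes the estimation problem linear. The lower bound $\epsilon$ on the transition probabilities controls how estimation errors propagate through the belief. The latter is the more restrictive in applications, since it excludes both rare regimes and forbidden switches. It may also look like an artifact of the analysis: rare events should contribute little regret, and the estimator of consecutive-state frequencies does not need them to be frequent.

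We therefore ask: **if the arms jointly identify the state, what does an efficient learner lose when transitions may be arbitrarily rare?**

Table 1 gives the answer. Each entry is the optimal exponent $\alpha$ in a regret bound $\mathrm{poly}(\text{problem parameters})\cdot T^\alpha$ for polynomial-time algorithms.

| | $\min_{s,s'}\boldsymbol P(s,s')\ge\epsilon$ | Arbitrary $\boldsymbol P$ |
|---|---|---|
| $\sigma_{\min}(\boldsymbol O)\ge\sigma$ | **1/2** | **4/5** |
| Arbitrary $\boldsymbol O$ | 1 | 1 |

Table 1: Optimal regret exponents in polynomial time. Lower bounds above $1/2$ assume that Learning Parity with Noise (LPN) is hard. With unlimited computation, all four entries equal $1/2$.

**Contributions and Outline** Sections 2 and 3 cover related works and background, and Section 4 defines the problem. Section 5 presents two algorithms: SL-PF attains $\widetilde{\mathcal O}(T^{4/5})$ under the rank assumption alone, and SL-EL attains $\widetilde{\mathcal O}(\sqrt T)$ under both assumptions. Section 6 states these guarantees and our main result, the matching $T^{4/5}$ lower bound. The bottom row of Table 1 is a routine adaptation of known constructions, included for completeness. Full proofs are in Appendices A and B.

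## 2 Related Works

**Bandits with Hidden Markov States** The closest work is Russo et al. (2024), whose model and oracle we adopt. Hong et al. (2020) study the model with prior information on the dynamics. Zhou et al. (2021) learn both rewards and transitions, with regret $\widetilde{\mathcal O}(T^{2/3})$ against the optimal policy. Russo et al. (2025) obtain $\widetilde{\mathcal O}(\sqrt T)$ against the optimal policy when the observation model is known. They require positive transitions, a planning oracle, and full rank for *each action separately*.

Li & Stoltz (2026) obtain rates $T^{3/4}$ and $T^{7/8}$ in contextual models whose benchmark belief uses only the contexts. Barak et al. (2026) obtain gap-dependent logarithmic regret against a myopic policy when the state of the pulled arm is observed. Chen et al. (2023) prove a statistical $\Omega(T^{2/3})$ lower bound against the optimal policy in multi-step revealing POMDPs. We know of no earlier polynomial-time regret guarantee in our setting that is uniform over all transition matrices.

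**Computational Hardness** The embedding of noisy parities into finite-state sources goes back to Kearns et al. (1994) and Mossel & Roch (2005). Han et al. (2024) give statistically optimal predictors for Hidden Markov Models, together with computational lower bounds. Kane et al. (2022) and Golowich et al. (2024) prove computational separations in reinforcement learning.

The classical parity embeddings use states with identical emissions, so they violate the rank assumption. Under that assumption, the learner can inspect the internal computation of the source. Our reduction must answer these inspections without knowing the secret, which is the main new step.

**Borrowed Techniques** We use inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020) and estimation from consecutive observations (Kontorovich et al., 2013; Russo et al., 2024). We bound prediction error by coding the hidden path, as Han et al. (2024) do. SL-EL follows the idea of Le Cam's one-step estimator, and its analysis uses the classical mixing of backward smoothing kernels (Cappé et al., 2005). Our reduction uses the guess-and-rerandomize step from search-to-decision reductions (Regev, 2009).

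## 3 Preliminaries

Logarithms are natural. For a transition matrix, $\lambda$ denotes the second largest modulus of an eigenvalue. Constants in $\mathcal O(\cdot)$ are universal in all theorem statements.

### 3.1 Inverse Gap Weighting

Given predictions $\widehat f\in\mathbb R^I$ for $I$ arms and $\beta>0$, let $\widehat a$ maximize $\widehat f$. The distribution $\mathrm{IGW}_\beta(\widehat f)$ gives each $a\ne\widehat a$ probability
$$p(a)=\frac1{I+\beta(\widehat f(\widehat a)-\widehat f(a))}$$
and gives the remaining mass to $\widehat a$.

**Proposition 3.1** (Foster & Rakhlin, 2020). *For every $f\in\mathbb R^I$,*
$$\sum_a p(a)\big(\max_{a'}f(a')-f(a)\big)\le\frac{2I}\beta+\beta\sum_a p(a)\big(\widehat f(a)-f(a)\big)^2 .$$

Appendix B proves this version. Suppose the expected total squared prediction error at the pulled arms is at most $B$ over at most $T$ steps. Then $\beta=\sqrt{2IT/B}$ gives expected regret at most $\sqrt{8ITB}$ on those steps.

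### 3.2 Learning Parity with Noise

An LPN sample with key $k\in\mathbb F_2^n$ is a pair $(x,\langle x,k\rangle+e)$, where $x$ is uniform and $e$ is an independent Bernoulli$(1/4)$ bit. We use the standard decisional assumption (Blum et al., 1993).

**LPN Assumption.** *For a uniform key, every randomized polynomial-time algorithm has advantage $n^{-\omega(1)}$ in distinguishing an oracle for independent LPN samples from an oracle for independent uniform elements of $\mathbb F_2^{n+1}$.*

## 4 Switching Latent Bandits

There are $S$ states forming a set $\mathbb S$, $I$ arms, and $V$ possible rewards in $[0,1]$. The known matrix $\boldsymbol O\in\mathbb R^{IV\times S}$ has entries $\boldsymbol O((a,r),s)=\Pr(r\mid s,a)$. We write $\boldsymbol\mu(a,s)$ for the mean reward. The hidden states satisfy $s_1\sim\boldsymbol\nu$ and $s_{t+1}\sim\boldsymbol P(s_t,\cdot)$, with $\boldsymbol\nu$ and $\boldsymbol P$ unknown. At step $t$, the learner pulls $a_t$ and sees only its reward $r_t$. The horizon is $T\ge2$.

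**Learning objective** Let $\mathbf b_t$ be the true conditional law of $s_t$ given the learner's past. Thus $\mathbf b_1=\boldsymbol\nu$ and
$$\mathbf b_{t+1}(s')\propto\sum_s\mathbf b_t(s)\,\boldsymbol O((a_t,r_t),s)\,\boldsymbol P(s,s').\tag{1}$$
With $f_t(a)=\langle\boldsymbol\mu(a),\mathbf b_t\rangle$, the regret is
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\big(\max_a f_t(a)-f_t(a_t)\big).\tag{2}$$

Russo et al. (2024, Equation 6) write the second term using an estimated belief $\widehat{\mathbf b}_t$, which an arbitrary learner need not have. Their proof bounds $\|\mathbf b_t-\widehat{\mathbf b}_t\|_1$ with both beliefs computed on the learner's history, so it also controls (2).

Call $(a'_t)$ a *comparator* if $a'_t$ is a function of the past and of $a_t$. This function may depend on $\boldsymbol P$. Since $s_t$ has law $\mathbf b_t$ given these variables, every comparator satisfies
$$\mathbb E\sum_{t=1}^T\big(\boldsymbol\mu(a'_t,s_t)-\boldsymbol\mu(a_t,s_t)\big)\le\mathfrak R_T.\tag{3}$$

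### 4.1 Assumptions

**Assumption 4.1.** *Every entry of $\boldsymbol P$ is at least a known $\epsilon>0$.*

**Assumption 4.2.** *$\|\boldsymbol Ox\|_2\ge\sigma\|x\|_2$ for all $x\in\mathbb R^S$, for a known $\sigma>0$.*

Fix which assumptions are in force. The *size* of an instance is the encoding length of $\boldsymbol O$ and the reward values, plus $1/\epsilon$ under Assumption 4.1, plus $1/\sigma$ under Assumption 4.2. An algorithm is *efficient* if it runs in time $\mathrm{poly}(\text{size},T)$. Table 1 reports the infimum of the $\alpha$ for which an efficient algorithm guarantees $\mathfrak R_T\le\mathrm{poly}(\text{size})\,T^\alpha$ on all instances and horizons.

## 5 Proposed Approach

Both algorithms use Assumption 4.2. Throughout, we write
$$G=I/\sigma,\qquad \ell=\log(4S^2T^2).$$

### 5.1 Transition Count Estimation

The rows of $\boldsymbol P$ at rarely visited states cannot be estimated accurately. We instead estimate the counts along the realized path,
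$$N_t(s,s')=\#\{j<t:s_j=s,\ s_{j+1}=s'\},\qquad N_t(s)=\sum_{s'}N_t(s,s').$$

Fix a duration $T_0\le T$ and a rate $\gamma\in[1/T_0,1]$. Draw independent Bernoulli$(\gamma)$ coins $\xi_t$, and set $\xi_0=0$. Step $t$ is *exploratory* if $\xi_{t-1}=1$ or $\xi_t=1$. On such a step, pull a uniformly random arm and compute
$$\boldsymbol z_t=I\,\boldsymbol O^\dagger\boldsymbol e_{(a_t,r_t)},$$
where $\boldsymbol O^\dagger$ is the pseudoinverse and $\boldsymbol e$ denotes a standard basis vector. Define
$$\widehat N_t=\frac1\gamma\sum_{j<t}\xi_j\,\boldsymbol z_j\boldsymbol z_{j+1}^\top,\qquad \Delta=6G^2\ell\sqrt{T_0/\gamma}.$$
Clip each entry of $\widehat N_t$ to $[0,T]$ and add $2\Delta$, obtaining the *padded counts* $\widetilde N_t$. Normalizing the rows of $\widetilde N_t$ gives a transition matrix $\widehat{\boldsymbol P}_t$, available once $r_t$ is observed.

### 5.2 SL-PF Algorithm

The *Switching Latent Padded Filter* explores throughout the horizon and never recomputes past beliefs.

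> **Algorithm 1: SL-PF**
> 1. Set $T_0=T$, $\gamma=T^{-1/5}$, $B=2S^2\Delta\ell$ and $\beta=\sqrt{2IT/B}$. Let $\widehat{\mathbf b}_1$ be uniform.
> 2. At step $t$, compute $\widehat f_t(a)=\langle\boldsymbol\mu(a),\widehat{\mathbf b}_t\rangle$.
> 3. If the step is exploratory, pull a uniform arm. Otherwise draw $a_t\sim\mathrm{IGW}_\beta(\widehat f_t)$.
> 4. Observe $r_t$, and obtain $\widehat{\mathbf b}_{t+1}$ from $\widehat{\mathbf b}_t$ by (1) with $\widehat{\boldsymbol P}_t$ in place of $\boldsymbol P$.

### 5.3 SL-EL Algorithm

Under both assumptions, a short exploration phase yields a matrix $\widehat{\boldsymbol P}$ around which the belief is nearly linear. For $\theta\in\mathbb R^{S\times S}$, let $\mathbb E_\theta$ denote expectation over paths $(s_2,\dots,s_t)$ with probability proportional to
$$\prod_{j=2}^{t-1}\boldsymbol O((a_j,r_j),s_j)\,\widehat{\boldsymbol P}(s_j,s_{j+1})\,e^{\theta(s_j,s_{j+1})}.\tag{4}$$
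Set $\Phi_{t,a}(\theta)=\mathbb E_\theta\,\boldsymbol\mu(a,s_t)$ and $\boldsymbol x_{t,a}=\nabla\Phi_{t,a}(0)\in\mathbb R^{S^2}$. The value and gradient at zero are computed by the forward recursion and its derivative. *Switching Latent Explore then Linearize* runs online regression on these features.

> **Algorithm 2: SL-EL**
> 1. Set $\Gamma=48G^2\ell/\epsilon^3$, $T_0=\min\{T,\lceil\Gamma\sqrt T\rceil\}$, $B=3S^2\ell+(201\Gamma)^2$ and $\beta=\sqrt{2IT/B}$.
> 2. Run the procedure of Section 5.1 for $T_0$ steps with $\gamma=1$. Set $\widehat{\boldsymbol P}=\widehat{\boldsymbol P}_{T_0}$.
> 3. At step $t>T_0$, let $\widehat f_t(a)$ be $\Phi_{t,a}(0)$ plus the Vovk–Azoury–Warmuth prediction (Proposition B.3) at $\boldsymbol x_{t,a}$.
> 4. Draw $a_t\sim\mathrm{IGW}_\beta(\widehat f_t)$. Update the forecaster with $(\boldsymbol x_{t,a_t},\,r_t-\Phi_{t,a_t}(0))$.

Both algorithms are efficient. Rounding the tuning parameters to rationals changes only constants, and all computed quantities are then rationals of polynomial length.

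## 6 Theoretical Analysis

### 6.1 Analysis of the Estimation Procedure

**Lemma 6.1.** *Under Assumption 4.2, for every $\boldsymbol P$ and $\boldsymbol\nu$, with probability at least $1-1/T$,*
$$N_t(s,s')+\Delta\le\widetilde N_t(s,s')\le N_t(s,s')+3\Delta\qquad\text{for all }s,s'\text{ and }t\le T_0 .$$

No mixing condition is needed, because the proof conditions on the hidden path.

### 6.2 Analysis of the SL-PF and SL-EL Algorithms

**Theorem 6.1.** *Under Assumption 4.2, for every $\boldsymbol P$ and $\boldsymbol\nu$, SL-PF satisfies*
$$\mathfrak R_T=\mathcal O\Big(\frac{SI^{3/2}}\sigma\,T^{4/5}\log(ST)\Big).$$

**Theorem 6.2.** *Under Assumptions 4.1 and 4.2, SL-EL satisfies*
$$\mathfrak R_T=\mathcal O\Big(\Big(S+\frac{I^2}{\sigma^2\epsilon^3}\Big)\sqrt{IT}\,\log(ST)\Big).$$

**Dependency on the Problem Parameters** Theorem 6.1 involves neither $\epsilon$, nor the spectral gap, nor the stationary distribution. Theorem 6.2 shows that $T^{2/3}$ can be improved in polynomial time under the assumptions of SL-EC.

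**Unlimited Computation** Combining the add-one predictor of Han et al. (2024) with inverse gap weighting gives regret $\mathcal O(S\sqrt{IT\ell})$ without either assumption (Appendix B). We use this direct consequence of earlier work only as a baseline. The known algorithm for that predictor takes time exponential in the number of states.

### 6.3 Lower Bounds

**Theorem 6.3.** *Assume LPN. Fix an algorithm that is efficient under Assumption 4.2, and an integer $C\ge3$. For all large $n$, there are a horizon $T\asymp n^{5C+2}$ and an instance with*
$$S=8n(n+1)+12,\quad I=S+3,\quad V=16,\quad\sigma=S^{-2},\quad 1-\lambda\ge\frac1S,\quad\min_{s,s'}\boldsymbol P(s,s')\ge\frac1{ST^2},$$
*on which $\mathfrak R_T\ge T^{4/5}/S^4$. The matrix $\boldsymbol O$ depends only on $n$.*

The size is a fixed polynomial in $n$, so taking $C$ large excludes every exponent below $4/5$. This remains true if the regret bound may also depend polynomially on $1/(1-\lambda)$ and $\log(1/\epsilon)$.

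**The Hard Chain** Fix a key $k\in\mathbb F_2^n$ and set
$$m=n(n+1),\quad L=n^C,\quad\eta=L^{-2},\quad K=L^4,\quad T=2(m+1)KL.$$
A *word* $w\in\{0,1\}^m$ consists of $n$ consecutive *rows* $(x,y)\in\mathbb F_2^n\times\mathbb F_2$. For a position $i$, let $v_i(w)$ be the vector $x$ of the row containing $i$, with the coordinates after position $i$ set to zero.

The chain proceeds in *rounds*. A round consists of an optional word, lasting $m$ steps, followed by one *hub* step. A hidden bit $Y$ is constant during the round. The first round has a uniform $Y$ and no word.

- **Hubs** have states $(Y,u,g)$, with $u$ and $g$ drawn afresh and independently. We have $u=*$ with probability $1/L$, and otherwise $u$ is a fair bit. The bit $g$ equals $1$ with probability $1/m$. The next round has hidden bit $Y\oplus u$, or a fresh fair bit if $u=*$. It contains a word exactly when $g=1$.
- **Plain words** are uniform, and pass through the states $(Y,i,w_i)$.
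- **Messages** are words whose rows are independent LPN samples with key $k$. They pass through separate states $[i,w_i,\langle v_i(w),k\rangle]$. Storing this running parity makes the process Markov. Unreachable triples follow the same update rule.

A word is a message with probability $\eta$ if $Y=0$, and it is plain in all other cases. There are $S=12+4m+4m$ states. Call the transition matrix $\boldsymbol P_k$. The hubs with $u=*$ cut the rounds into *segments*, each ending at such a hub. The instance in Theorem 6.3 uses
$$\boldsymbol P'_k=(1-T^{-2})\boldsymbol P_k+T^{-2}\,\mathbf 1\mathbf 1^\top/S.$$

**The Arms** The *tag* of a hub is $(u,g)$, and the tag of a word state is $w_i$. Number these eight tags $0,\dots,7$. Each pull returns the reward $(8o+\text{tag})/15$, which reveals the tag and a *payoff* $o\in\{0,1\}$. Only the payoff depends on the arm.

- The **safe arm** has payoff Bernoulli$(3/4)$ at hubs and $1$ in words.
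- The **bet on $y$**, for $y\in\{0,1\}$, has payoff $\mathbb 1\{Y=y\}$ at hubs and $1$ in words.
- The **probe of $s$**, for $s\in\mathbb S$, has payoff $\mathbb 1\{\zeta=s\}$.

Here $\zeta$ is a *readout*, drawn at every step whether or not a probe is pulled. With probability $\sigma=S^{-2}$ it is *faithful* and equals the current state. Otherwise it is uniform on $\mathbb S$.

***Sketch of the proof.*** The oracle recognizes messages. After one, it knows $Y$ and bets correctly until the segment ends. Up to factors polynomial in $n$, the learner has three options:

1. Ignore the messages, and lose about $L$ for each one. This costs $\eta LT$.
2. Discover $Y$ by a blind bet in every segment. This costs $T/L$.
3. Learn the key by probing states of mass $\eta$. This costs $\eta^{-2}$.

Our parameters make all three costs of order $T^{4/5}$.

The difficulty is to prove that the third option cannot be made cheaper. A learner able to recognize messages could keep only the probes made during them, and would learn the key from about $1/\eta$ probes. Thus messages are hidden only if the probes do not reveal the key, and the probes fail to reveal the key only if messages are hidden. The next lemma breaks this circle.

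Give a word the *flag* $F=1$ if it is a message with no faithful readout, and $F=0$ otherwise. Let $\mathsf D_k$ be the law of $(F,w,\zeta_1,\dots,\zeta_m)$ for a word with $Y=0$.

**Lemma 6.2.** *There is a polynomial-time sampler with access to a sample oracle, and no access to the key, with the following properties. Let $\widetilde{\mathsf D}_k$ be its output law under the LPN oracle with key $k$.*

1. *$\mathsf D_k$ and $\widetilde{\mathsf D}_k$ have the same $(F,w)$-marginal.*
2. *$|\mathsf D_k-\widetilde{\mathsf D}_k|\le8\eta\min\{\mathsf D_k,\widetilde{\mathsf D}_k\}$ pointwise.*
3. *Under the uniform oracle, $w$ is uniform and independent of $F$, and $\Pr(F=1)=\eta':=\eta(1-\sigma)^m\ge\eta/2$.*

Unprobed words are therefore simulated exactly, and each probed word contributes only $\mathcal O(\eta^2)$ to the Kullback–Leibler divergence. A learner with small regret makes too few probes to notice the simulation, so its success distinguishes LPN samples from uniform ones. Appendices A.4 and A.5 give the proof. □

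The remaining entries of Table 1 follow from standard constructions.

**Proposition 6.1.** *(a) Under both assumptions, with $S=I=V=2$, $\epsilon=1/4$ and $\sigma=1$, every algorithm has worst-case regret at least $\sqrt T/16$.*

*(b) Assume LPN. Fix an algorithm that is efficient under Assumption 4.1, and an integer $C\ge2$. For all large $n$, it has regret at least $T/(8S)-1$ on some instance with $S=4(n+1)$, $I=V=2$, $\epsilon=S^{-2}$ and $T=S^C$.*

## 7 Discussion and Conclusions

Under LPN, we have determined how each assumption of Switching Latent Bandits affects efficient learning. The rank assumption lowers the optimal exponent from $1$ to $4/5$. Adding a lower bound on the transitions lowers it to $1/2$. Rare states are expensive because what they reveal stays useful long after the chain has left them.

The results have three limits. First, our upper and lower bounds match in the exponent of $T$, but not in their polynomial factors. Second, the hardness requires the number of states to grow, although an arbitrarily small power of $T$ suffices. Third, as in the analysis of SL-EC, the oracle conditions on the learner's own history. It charges a blind bet its immediate cost and gives no credit for the information gained. We make no claim about regret against the optimal POMDP policy.

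It remains open to determine the exponent when $\epsilon=T^{-\kappa}$ for every $\kappa$, and when transitions may be rare but every state has large stationary probability.

## A Theoretical Results

### A.1 Proof of Lemma 6.1

Condition on the hidden path. At every step, draw an independent uniform arm and its reward, which the learner uses if the step is exploratory. This defines $\boldsymbol z_t$ for all $t$. These vectors are independent of each other and of the coins, and
$$\mathbb E\boldsymbol z_t=\boldsymbol O^\dagger\boldsymbol O\boldsymbol e_{s_t}=\boldsymbol e_{s_t},\qquad\|\boldsymbol z_t\|_\infty\le G.$$
In particular, $G\ge1$. For fixed $s,s'$, the variables
$$\gamma^{-1}\xi_j\boldsymbol z_j(s)\boldsymbol z_{j+1}(s')-\mathbb 1\{s_j=s,\ s_{j+1}=s'\}$$
have mean zero, variance at most $G^4/\gamma$, and absolute value at most $2G^2/\gamma$. Those with even $j$ are independent, as are those with odd $j$.

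By Bernstein's inequality, with probability at least $1-2e^{-\ell}$, the sum over $j<t$ of a given parity has absolute value at most
$$G^2\sqrt{2T_0\ell/\gamma}+\tfrac43G^2\ell/\gamma\le\Delta/2,$$
where we used $\gamma T_0\ge1$. A union bound over at most $2TS^2$ sums gives $|\widehat N_t-N_t|\le\Delta$ entrywise, with probability at least $1-1/T$. Clipping preserves this inequality, and adding $2\Delta$ gives the claim. □

### A.2 Proof of Theorem 6.1

Let $\mathbb P$ be the true joint law of the states and the interaction. Define $\mathbb Q$ with the same learner and the same $\boldsymbol O$, but with $s_1$ uniform and $s_{t+1}\sim\widehat{\boldsymbol P}_t(s_t,\cdot)$. The matrix $\widehat{\boldsymbol P}_t$ is determined by what the learner has seen, so $\widehat{\mathbf b}_t$ is the exact belief under $\mathbb Q$. Moreover,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log S+\mathbb E\sum_{t<T}\log\frac{\boldsymbol P(s_t,s_{t+1})}{\widehat{\boldsymbol P}_t(s_t,s_{t+1})}.\tag{5}$$

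On the event of Lemma 6.1,
$$\widehat{\boldsymbol P}_t(s,s')\ge\frac{N_t(s,s')+1}{N_t(s)+S}\cdot\frac{N_t(s)+S}{N_t(s)+3S\Delta}.$$
Lemma B.2 handles the first factor. The logarithm of the inverse of the second is at most $3S\Delta/(N_t(s)+1)$. On this event, the sum in (5) is therefore at most
$$S^2\log T+\sum_s\sum_{j=0}^{T-1}\frac{3S\Delta}{j+1}\le S^2\log T+3S^2\Delta\ell.$$

All entries of $\widehat{\boldsymbol P}_t$ are always at least $2\Delta/(S(T+2\Delta))\ge1/(ST)$. The complementary event thus contributes at most $\log(ST)$ to the expectation. Since $\Delta\ge6$, we obtain $\mathrm{KL}(\mathbb P\|\mathbb Q)\le4S^2\Delta\ell$.

By Lemma B.1, the expected total squared prediction error is at most
$$B=2S^2\Delta\ell=12S^2G^2\ell^2T^{3/5}.$$
Exploratory steps cost at most $2\gamma T$ in expectation. Applying Proposition 3.1 to the other steps gives
$$\mathfrak R_T\le2\gamma T+\sqrt{8ITB}\le12\,SG\ell\sqrt I\,T^{4/5}.\qquad\square$$

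### A.3 Proof of Theorem 6.2

If $T_0=T$, then $\mathfrak R_T\le T\le\Gamma\sqrt T+1$ and we are done. Otherwise $\Gamma<\sqrt T$. Define
$$\delta=\frac{8\Delta}{T_0\epsilon^2}=\frac{\epsilon\Gamma}{\sqrt{T_0}},\qquad\text{so that}\qquad\frac{\delta^2}{\epsilon^2}\le\frac\Gamma{\sqrt T}<1\quad\text{and}\quad\Delta\le\frac{T_0\epsilon}2.$$

**Step 1: the initial estimate.** Write $N=N_{T_0}$ and $\widetilde N=\widetilde N_{T_0}$. By Azuma's inequality, with probability at least $1-3S^2e^{-\ell}\ge1-1/T$, all $s,s'$ satisfy
$$|N(s,s')-N(s)\boldsymbol P(s,s')|\le\sqrt{2T_0\ell}\le\Delta,$$
$$N(s)\ge(T_0-2)\epsilon-\sqrt{2T_0\ell}\ge T_0\epsilon-\Delta\ge T_0\epsilon/2.$$
Together with Lemma 6.1, these give
$$N(s)\boldsymbol P(s,s')\le\widetilde N(s,s')\le N(s)\boldsymbol P(s,s')+4\Delta\le(1+\delta)N(s)\boldsymbol P(s,s').$$

Let $\mathcal A$ be the event that every ratio $\widehat{\boldsymbol P}(s,s')/\boldsymbol P(s,s')$ lies in $[(1+\delta)^{-1},1+\delta]$. It has probability at least $1-2/T$ and is determined by the exploration data. We work on $\mathcal A$.

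Set $\theta^*=\log(\boldsymbol P/\widehat{\boldsymbol P})$ entrywise, so that $\|\theta^*\|_\infty\le\delta$. For $h\in[0,1]$, the matrix $M_h(s,s')=\widehat{\boldsymbol P}(s,s')e^{h\theta^*(s,s')}$ has entries in $[\epsilon/2,1]$.

**Step 2: decay of correlations.** Under (4) with $\theta=h\theta^*$, the reversed path is a Markov chain. For some probability vectors $\alpha_j$, its kernels are
$$\Pr(s_j=s\mid s_{j+1}=s')=\frac{\alpha_j(s)M_h(s,s')}{\sum_{s''}\alpha_j(s'')M_h(s'',s')}\ge\frac\epsilon2\,\alpha_j(s).$$
Each kernel contracts the oscillation of functions by the factor $\rho=1-\epsilon/2$. Hence, if $X$ depends only on states up to time $i$, and $X'$ only on states from time $j\ge i$ onward,
$$|\mathrm{Cov}(X,X')|\le2\|X\|_\infty\|X'\|_\infty\,\rho^{j-i}.\tag{6}$$

**Step 3: linearization.** For every direction $\theta$,
$$\langle\boldsymbol x_{t,a},\theta\rangle=\sum_j\mathrm{Cov}_0\big(\boldsymbol\mu(a,s_t),\theta(s_j,s_{j+1})\big).$$
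Thus (6) gives $\|\boldsymbol x_{t,a}\|_1\le4/\epsilon$.

Let $\bar\mu$ and $\bar\theta_j$ be $\boldsymbol\mu(a,s_t)$ and $\theta^*(s_j,s_{j+1})$, centered under $\mathbb E_{h\theta^*}$. Then
$$\frac{d^2}{dh^2}\Phi_{t,a}(h\theta^*)=\sum_{i,j}\mathbb E_{h\theta^*}[\bar\mu\,\bar\theta_i\bar\theta_j].$$
For $i\le j$, apply (6) to the pair $(\bar\theta_i\bar\theta_j,\bar\mu)$ and to the pair $(\bar\theta_i,\bar\theta_j\bar\mu)$. The absolute value of the summand is at most both $8\delta^2\rho^{t-j-1}$ and $8\delta^2\rho^{j-i-1}$, the latter trivially when $i=j$. Summing the geometric means of these bounds gives
$$\Big|\frac{d^2}{dh^2}\Phi_{t,a}(h\theta^*)\Big|\le\frac{16\delta^2}{\sqrt\rho\,(1-\sqrt\rho)^2}\le\frac{400\delta^2}{\epsilon^2}.$$

The true posterior of the path is (4) at $\theta^*$, reweighted by $\mathbf b_2(s_2)\in[\epsilon,1]$. For $t>T_0$, (6) therefore gives
$$|f_t(a)-\Phi_{t,a}(\theta^*)|\le\frac{2\rho^{T_0-1}}\epsilon\le\frac4{\epsilon^2(T_0-1)}\le\frac1{\sqrt T}.$$
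Taylor's formula now yields
$$\big|f_t(a)-\Phi_{t,a}(0)-\langle\boldsymbol x_{t,a},\theta^*\rangle\big|\le201\,\Gamma/\sqrt T.\tag{7}$$

**Step 4: regret.** By Proposition B.3, the total squared loss of the forecaster exceeds that of $\theta^*$ by at most
$$S^2+S^2\log(1+16T/\epsilon^2)\le3S^2\ell,$$
where we used $\epsilon^{-3}\le\sqrt T$. Given the past and $a_t$, the reward has mean $f_t(a_t)$. Taking expectations cancels the reward variances, and (7) gives
$$\mathbb E\Big[\mathbb 1_{\mathcal A}\sum_{t>T_0}\big(\widehat f_t(a_t)-f_t(a_t)\big)^2\Big]\le3S^2\ell+(201\Gamma)^2=B.$$
Proposition 3.1 gives $\mathfrak R_T\le T_0+2+\sqrt{8ITB}$, which is the stated bound. □

### A.4 Proof of Lemma 6.2

All measures below are on pairs $(w,\zeta)\in\{0,1\}^m\times\mathbb S^m$. Let $\Lambda$ be the uniform law, and let $U$ be the law of a plain word with $Y=0$. Then
$$U\ge(1-\sigma)^m\Lambda\ge\Lambda/2.$$
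The set of faithful positions equals $J\subseteq\{1,\dots,m\}$ with probability $\omega_J=\sigma^{|J|}(1-\sigma)^{m-|J|}$. Let $M_J$ be the law of a message given this set. The true law is
$$(1-\eta)U+\eta\sum_J\omega_JM_J,\tag{8}$$
and $F=1$ marks the component $M_\emptyset$.

**Two routines.** Fix $J$, and let $Q$ be the set of rows meeting $J$.

$\mathrm{Guess}(J)$ fills the rows in $Q$ with oracle samples, which determines $v_i=v_i(w)$ for $i\in J$. It draws independent fair bits $p_i$ and sets $\zeta_i=[i,w_i,p_i]$ for $i\in J$. The other readouts are uniform. For each row outside $Q$, it takes a fresh sample $(x,y)$ and fresh fair bits $(c_i)_{i\in J}$, and writes
$$(x',y')=\Big(x+\sum_{i\in J}c_iv_i,\ \ y+\sum_{i\in J}c_ip_i\Big).$$

$\mathrm{Flip}(J,\varphi)$, for $\varphi\in\mathbb F_2^Q$, fills the rows in $Q$ with oracle samples and adds $\varphi$ to their labels. All other rows and all readouts are uniform.

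**Their laws under the LPN oracle.** In $\mathrm{Guess}(J)$, call the guess *right* if $p_i=\langle v_i,k\rangle$ for all $i\in J$. This has probability $2^{-|J|}$, independently of the rows in $Q$. Given those rows and the guess, the remaining rows are independent. In each, $x'$ is uniform and independent of $(c_i)$ and of the noise bit $e$, and
$$y'+\langle x',k\rangle=e+\sum_{i\in J}c_i\big(p_i+\langle v_i,k\rangle\big).$$
Conditionally on a right guess, the output therefore has law $M_J$. Conditionally on a wrong guess, the right side is a fair bit, so the rows outside $Q$ are uniform. In that case $w$ has the same law as under $\mathrm{Flip}(J,0)$.

Identify each routine with its output law, and define
$$A_J=2^{|J|}\,\mathrm{Guess}(J)+(2^{|J|}-1)\sum_{\varphi\ne0}\mathrm{Flip}(J,\varphi).$$
Then $A_J=M_J+E_J$, where $E_J$ is a nonnegative measure of mass $\kappa_J=(2^{|J|}-1)2^{|Q|}$. Since $|Q|\le|J|$, we have $1+\kappa_J\le4^{|J|}$.

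In the $w$-marginal of $E_J$, every $\varphi$, including $0$, has the same weight. This marginal is therefore exactly $\kappa_J$ times the uniform law. The readouts outside $J$ are uniform and independent of everything else, so $E_J\le\kappa_JS^{|J|}\Lambda$. Consequently
$$E:=\sum_J\omega_JE_J\le(1+4S\sigma)^m\Lambda\le e^{4m/S}\Lambda\le2\Lambda\le4U,$$
and $E$ has mass $\kappa\le2$.

**The sampler.** With probability $\eta(1+3\sigma)^m$, draw $J$ by including each position independently with probability $4\sigma/(1+3\sigma)$. Each $J$ is thus drawn with overall probability $\eta\omega_J4^{|J|}$. Accept it with probability $(1+\kappa_J)/4^{|J|}$, and then sample from $A_J/(1+\kappa_J)$. In all other cases, sample from $U$. Set $F=1$ exactly when $J=\emptyset$ was drawn.

This takes polynomial time and does not use $k$. We assume that rational coins are available. Implementing them with fair bits adds exponentially small error to the reduction.

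**The three properties.** The output law is
$$(1-\eta-\eta\kappa)U+\eta\sum_J\omega_JM_J+\eta E.$$
It agrees with (8) on $F=1$. On $F=0$ it differs by $\eta(E-\kappa U)$, whose $w$-marginal is zero. This proves property 1.

On $F=0$, both laws dominate $(1-3\eta)U\ge U/2$, while $|E-\kappa U|\le4U$. This proves property 2.

Under the uniform oracle, every routine outputs a uniform $w$, and $\Pr(F=1)=\eta\omega_\emptyset$. This proves property 3. □

### A.5 Proof of Theorem 6.3

**Step 1: parameters of the instance.** For each state $s$, take the row of $\boldsymbol O$ for the probe of $s$, payoff $1$ and the tag of $s$. These rows form the matrix
$$\sigma\,\mathrm{Id}+\frac{1-\sigma}S\big[\mathbb 1\{\mathrm{tag}(s)=\mathrm{tag}(s')\}\big]_{s,s'}.$$
The second term is positive semidefinite, so Assumption 4.2 holds.

Start $\boldsymbol P_k$ from any state at time $0$. It first enters a hub at a positive time $t_0\le m+1$. With probability at least $(1-1/m)^{m+1}\ge1/4$, the hubs at times $t_0,\dots,m+1$ all have $g=0$. Conditionally on this, the state at time $m+2$ is a hub with uniform $Y$ and fresh $(u,g)$, whatever the starting state.

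The Dobrushin coefficient of $\boldsymbol P_k^{m+2}$ is therefore at most $3/4$. Hence $\lambda^{m+2}\le3/4$ and $1-\lambda\ge1/(4(m+2))\ge1/S$. Passing to $\boldsymbol P'_k$ multiplies the nontrivial eigenvalues by $1-T^{-2}$.

**Step 2: what small regret implies.** Suppose that, for infinitely many $n$, the regret on $\boldsymbol P'_k$ is below $T^{4/5}/S^4$ for every $k$. We consider large such $n$.

The paths under $\boldsymbol P_k$ and $\boldsymbol P'_k$ can be coupled to agree with probability at least $1-1/T$. Differences of mean payoffs are $15/8$ times differences of mean rewards, and $T^{4/5}\le SK$. By (3), the expected payoff gain of any comparator under $\boldsymbol P_k$ is at most
$$\frac{15}8\cdot\frac K{S^3}+2\le R:=\frac K{m^3}.\tag{9}$$

A *look* is a probe, or a bet at a hub. Let $\Pi$ be the number of probes. For each segment $j\le K$, define two statistics using the first $T$ steps.

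- $Z_j=1/2$ if the first look of the segment is a probe, and $Z_j=3/4-\mathbb 1\{\text{the bet is right}\}$ if it is a bet. If there is no look, $Z_j=0$.
- $H_j=L$ if the segment has at least $2L$ completed rounds, the first $2L$ contain no look, and the first $L$ contain a flagged word. Otherwise $H_j=0$.

Put $Z=\sum_jZ_j$ and $H=\sum_jH_j$. We claim that, under $\boldsymbol P_k$,
$$\mathbb E\Pi\le2R,\qquad\mathbb EZ\le R,\qquad\mathbb EH\le4R+1.\tag{10}$$

Past tags determine the current segment and whether the current step is a hub, so the following rules are comparators. A probe has mean payoff at most $\sigma+1/S\le1/4$. Replacing every probe by the safe arm thus gains at least $\Pi/2$. Replacing the first look in each of the first $K$ segments by the safe arm gains at least $Z$. With (9), these give the first two bounds.

For the third, *accept* a word if at least $5n/8$ of its rows satisfy $y=\langle x,k\rangle$. By Hoeffding's inequality, with probability at least $1-Te^{-n/32}$ the accepted words are exactly the messages. At each hub preceded in its segment by an accepted word, let the comparator bet on the sum modulo $2$ of the bits $u$ seen since the last such word. Elsewhere, let it copy the learner.

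If no word is misclassified, all these bets are right. Every step then has nonnegative gain, and a segment with $H_j=L$ contributes at least $L/4$. In all cases the gain is at least $-T$ and $H\le T$. Hence $\mathbb EH/4\le R+2T^2e^{-n/32}$, which completes (10).

It follows that the statistic
$$\Psi=\frac{Z+\min\{H,2K\}}K\in[-1,3]$$
satisfies $\mathbb E\Psi\le6/m^3$ under every $\boldsymbol P_k$.

**Step 3: the distinguisher.** Run the learner in a simulated environment. Hubs and words with $Y=1$ do not involve the key, and are generated exactly. Words with $Y=0$ are generated, with their flags and readouts, by the sampler of Lemma 6.2. Output $1$ with probability $(\Psi+1)/4$. For fixed $C$, this takes time polynomial in $n$.

**Step 4: the LPN oracle.** Let the *transcript* consist of the learner's random seed, all actions and rewards, all hub states, and the pair $(F,w)$ of each word. It does not include the readouts. If time $T$ interrupts a word, complete that word with safe pulls. The transcript determines $\Psi$.

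Fix the transcript preceding a word with $Y=0$. Its continuation $\tau$ through that word is a function of $(F,w,\zeta)$. Let $p$ and $\widetilde p$ be the true and simulated laws of $\tau$.

Until it probes, the learner sees only bits of $w$. A possible continuation without probes therefore occurs exactly when $(F,w)$ takes the value recorded in it. For such $\tau$, property 1 gives $p(\tau)=\widetilde p(\tau)$. For every other $\tau$, property 2 gives $|p(\tau)-\widetilde p(\tau)|\le8\eta\min\{p(\tau),\widetilde p(\tau)\}$. Thus
$$\mathrm{KL}(p\|\widetilde p)\le\sum_\tau\frac{(p(\tau)-\widetilde p(\tau))^2}{\widetilde p(\tau)}\le64\eta^2\,p(\text{the word is probed}).$$

By the chain rule, (10) and $\eta^2=1/K$, the divergence between the true and simulated transcripts is at most $64\eta^2\,\mathbb E\Pi\le128/m^3$. Pinsker's inequality bounds their total variation distance by $8/m^{3/2}$. For every key, the simulation therefore satisfies
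$$\mathbb E\Psi\le6/m^3+32/m^{3/2}.\tag{11}$$

**Step 5: the uniform oracle.** For the analysis, continue the simulated environment beyond time $T$. Fix $j\le K$. Let $\mathcal G$ be generated by the seed, the transcript before segment $j$, all tags of segment $j$, and the coins determining the safe arm's payoffs.

By property 3, the tags are independent of the hidden bit that starts the segment, so this bit is uniform given $\mathcal G$. Given $\mathcal G$ and this bit, the words with $Y=0$ are flagged independently with probability $\eta'$.

Everything the learner sees before its first look in the segment is determined by $\mathcal G$. So are the existence, time and arm of that look. If it is a bet, it is right with conditional probability $1/2$. Hence $\mathbb E[Z_j\mid\mathcal G]\ge1/4$ if there is a look, and $Z_j=0$ otherwise.

Let $\mathcal B_j\in\mathcal G$ be the event that segment $j$ ends by time $T$, has at least $2L$ rounds, and contains at least $L/(2m)$ words in its first $L$ rounds. Segment lengths are independent geometric variables of mean $L$, and at least $2KL$ rounds are completed by time $T$. Since also $L/m\to\infty$, Chernoff bounds give $\Pr(\mathcal B_j)\ge e^{-2}-o(1)\ge1/8$, uniformly in $j$.

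Suppose $\mathcal B_j$ holds and there is no look. For at least one value of the starting bit, at least $L/(4m)$ of these words have $Y=0$. Thus
$$\mathbb E[H_j\mid\mathcal G]\ge\frac L2\Big(1-(1-\eta')^{L/(4m)}\Big)\ge\frac{\eta'L^2}{16m}\ge\frac1{32m}.$$
Combining the two cases gives $\mathbb E[Z+H]\ge K/(256m)$.

Finally, $H/L$ is at most the number of flagged words in the first $L$ rounds of the first $K$ segments. This number is stochastically dominated by Binomial$(KL,\eta)$, whose mean is $K/L=L^3$. Therefore $\Pr(H>2K)\le e^{-L^3/3}$. Since $H\le KL$, we obtain
$$\mathbb E\Psi\ge\frac1{256m}-Le^{-L^3/3}\ge\frac1{300m}.\tag{12}$$

By (11) and (12), the distinguisher has advantage $\Omega(1/m)$ for infinitely many $n$. This contradicts the LPN assumption. □

### A.6 Proof of Proposition 6.1

(a) Let arm $a$ pay $\mathbb 1\{a=s\}$. Let $\boldsymbol\nu$ and both rows of $\boldsymbol P$ equal $(\frac12\pm h,\frac12\mp h)$, where $h=1/(8\sqrt T)$. The two path laws have divergence at most $32h^2T=1/2$, so their total variation distance is at most $1/2$. At each step, the probabilities of pulling the worse arm in the two instances sum to at least $1/2$. Each such pull costs $2h$, so one instance has regret at least $hT/2=\sqrt T/16$.

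(b) Use states (position in the row, current bit, running parity) to emit LPN rows one after another. At each transition, jump instead to a uniform state with probability $1/S$. Treat the start as a jump. Arm $a\in\{0,1\}$ pays $1$ if the current bit equals $a$ and $0$ otherwise, so every bit is observed.

Call a row *intact* if it is entered and completed without a jump. A jump draws the running parity uniformly. Given the jump times and landing positions, the intact rows are therefore independent LPN samples, and all other bits are independent and uniform. The bit stream can thus be simulated from a sample oracle. Under the uniform oracle, every learner has expected reward $T/2$. By LPN, an efficient learner has expected reward at most $T/2+1$ on average over $k$.

Consider the comparator that predicts the inner product of $k$ with the previous $n$ bits. It is right with probability $3/4$ at the labels of intact rows, and with probability $1/2$ elsewhere. Each stretch of $S/2$ transitions has no jump with probability at least $1/2$, and then contains an intact row. The comparator's expected reward is therefore at least
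$$\frac T2+\frac18\Big\lfloor\frac{2(T-1)}S\Big\rfloor\ge\frac T2+\frac T{8S}.$$
The claim follows from (3). □

## B Useful Lemmas

The results in this section are standard.

*Proof of Proposition 3.1.* Let $d(a)=\widehat f(\widehat a)-\widehat f(a)$ and $e=\widehat f-f$, and let $a^*$ maximize $f$. Then
$$f(a^*)-f(a)=d(a)-d(a^*)+e(a)-e(a^*).$$
Every arm satisfies $1/p(a)\le I+\beta d(a)$. The claim follows by adding the three inequalities
$$\sum_ap(a)d(a)\le\frac I\beta,\qquad\sum_ap(a)e(a)\le\frac1{2\beta}+\frac\beta2\sum_ap(a)e(a)^2,$$
$$-e(a^*)\le\frac{I+\beta d(a^*)}{2\beta}+\frac\beta2p(a^*)e(a^*)^2.\qquad\square$$

**Lemma B.1.** *Let $\mathbb P$ be the true law of the states and the interaction. Let $\mathbb Q$ use the same learner and the same $\boldsymbol O$, but draw each state from an arbitrary kernel depending on the past. If $\widehat f_t(a)$ is the $\mathbb Q$-expectation of $\boldsymbol\mu(a,s_t)$ given the learner's past, then*
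$$\mathbb E_{\mathbb P}\sum_{t=1}^T\big(\widehat f_t(a_t)-f_t(a_t)\big)^2\le\tfrac12\mathrm{KL}(\mathbb P\|\mathbb Q).$$

*Proof.* Discarding the states can only decrease the divergence. The learner's coins and actions have the same conditional laws under both measures. By the chain rule, the remaining divergence is the expected sum of the divergences between the conditional laws of $r_t$. Rewards lie in $[0,1]$, so Pinsker's inequality bounds each term below by twice the squared difference of the means. □

**Lemma B.2.** *For every path and every transition matrix $\boldsymbol P$,*
$$\prod_{t<T}\frac{N_t(s_t,s_{t+1})+1}{N_t(s_t)+S}\ge T^{-S^2}\prod_{t<T}\boldsymbol P(s_t,s_{t+1}).$$

*Proof.* With $N=N_T$, the left side equals
$$\prod_s\binom{N(s)+S-1}{S-1}^{-1}\frac{\prod_{s'}N(s,s')!}{N(s)!}.$$
Each binomial coefficient is at most $T^S$. Each fraction is at least $\prod_{s'}\boldsymbol P(s,s')^{N(s,s')}$, because a multinomial probability is at most $1$. □

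In particular, let $\mathbb Q$ draw $s_1$ uniformly and follow the add-one rule of Lemma B.2 on the hidden path. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log S+S^2\log T$. Lemma B.1 and Proposition 3.1 give the baseline stated in Section 6.2.

**Proposition B.3** (Cesa-Bianchi & Lugosi, 2006, Theorem 11.8). *Let $x_t\in\mathbb R^d$ with $\|x_t\|_2\le X$, and let $|y_t|\le1$. The Vovk–Azoury–Warmuth predictions*
$$\widehat y_t=x_t^\top\Big(\mathrm{Id}+\sum_{j\le t}x_jx_j^\top\Big)^{-1}\sum_{j<t}y_jx_j$$
*satisfy, for every sequence of length at most $T$ and every $\theta\in\mathbb R^d$,*
$$\sum_t(\widehat y_t-y_t)^2-\sum_t(\langle\theta,x_t\rangle-y_t)^2\le\|\theta\|_2^2+d\log(1+TX^2/d).$$
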